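\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Short Stability Proof for Multivariable Extremum Seeking
with Continuous Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Williams recently proved that extremum seeking (ES) with rationally
independent frequencies and matched demodulation is practically globally
uniformly asymptotically stable whenever the gradient flow of a
kernel-smoothed objective is globally uniformly asymptotically stable. His
proof combines almost-everywhere calculus, the Kronecker--Weyl theorem,
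general averaging, and a practical stability theorem. We give a short proof
that uses none of these. The ES vector field is linear in the objective and
involves only its values, so the averaged dynamics need only be computed for
polynomials. Stability then follows from one compactness argument, applied
just before the first time at which the desired bound would fail. The tools
are the Weierstrass approximation theorem, the Riemann--Lebesgue lemma, and
the Arzel\`a--Ascoli theorem. No Lipschitz condition on the objective is
used, so the theorem extends to continuous objectives. The same argument
covers general matched designs and suitable rational frequencies.
\end{abstract}

\section{Introduction}

A multivariable extremum seeking (ES) law of the form
\[
    \dot{\hat x}=-kJ\bigl(\hat x+S(t)\bigr)M(t)
\]
seeks a minimizer of \(J\) by probing with a signal \(S\) of amplitude \(a\)
and demodulating with a signal \(M\). Williams \cite{williams} chose these
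signals so that, for locally Lipschitz \(J\), the averaged dynamics are the
gradient flow of a smoothed objective \(J_a\). His main result
\cite[Theorem~4]{williams} is that global uniform asymptotic stability of
this flow implies practical global uniform asymptotic stability of the ES
law.

The proof in \cite{williams} has three stages. The averaged field is
identified using Rademacher's theorem, integration by parts for absolutely
continuous functions, and a proposition on differentiation under the
integral. Closeness of trajectories on finite horizons comes from the
Kronecker--Weyl theorem, a uniform version of it, and the general averaging
theorem \cite[Theorem~4.3.6]{sanders}. The infinite horizon is handled by
\cite[Theorem~1]{moreau}, whose conclusion is then converted into a
\(\mathcal{KL}\) bound.

We replace these stages by two observations. First, a uniformly small change
in \(J\) causes a uniformly small change in both the ES field and its mean.
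We may therefore average as though \(J\) were a polynomial, in which case the
field equals \(-\nabla J_a\) plus finitely many harmonics. Second, a first
violation of the stability bound is already visible on a time window of
bounded length. A limit of such windows would be a trajectory of the gradient
flow that violates its own stability bound. The complete argument consists of
Proposition~\ref{prop:avg} and the proof of Theorem~\ref{thm:main}.

\subsection{Literature}

Averaging has been the standard tool for ES since
\cite{krstic2000,tan2006}. Gradients of smoothed objectives arise from
function values in zeroth-order optimization \cite{flaxman} and in source
seeking \cite{suttner}. The signals, kernels, and matching condition used
below are all due to Williams \cite{williams}, whose proof is the only
earlier one of his theorem that we know. General results deriving practical
stability from an averaged or limiting system include \cite{teel,moreau}.

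The techniques we use have well-known precedents. Reduction to finitely many
harmonics is Weyl's method for equidistribution \cite{weyl}. Averaging by
passage to the limit in the integral equation goes back at least to
Krasnosel'skii and Krein \cite{krasnoselskii}, and finite-horizon averaging
without a Lipschitz condition is treated in \cite{lakrib}. Weak limits of
oscillatory signals are applied to ES in \cite{scheinker}. Compactness of
solutions, together with a horizon chosen from the \(\mathcal{KL}\) function,
is the usual route to robustness of asymptotic stability
\cite[Ch.~7]{goebel}; our window argument is a variant of it.

Closest in method is the work of Jian, Kuksin, and Wu \cite{jian}. They use
polynomial approximation to construct the average of a Lipschitz field, and
then prove finite-horizon averaging with the Arzel\`a--Ascoli theorem and a
partition of time at an intermediate scale. Here the approximation is made in
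the objective and is used directly along the limiting curve. It then yields
the gradient structure and the averaging limit together, without a partition
of time or a Lipschitz estimate.

\subsection{Contributions}

\begin{enumerate}
    \item We prove \cite[Theorem~4]{williams} in full, without invoking any
    equidistribution, averaging, or stability theorem. The proof needs no
    derivative of a nonsmooth function, no Gronwall estimate, and no
    induction over time intervals.
    \item The proof requires only continuity of \(J\). It also shows that,
    for a given initial set and accuracy, only finitely many frequency
    resonances must be avoided.
    \item With two small changes it gives the theorem on general matched
    designs \cite[Theorem~5]{williams}, again for continuous objectives.
\end{enumerate}

\textbf{Notation: }
The Euclidean norm is \(\|\cdot\|\), the maximum norm is
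\(\|\cdot\|_\infty\), and \(\ii=\sqrt{-1}\). Sine and cosine act on vectors
componentwise. Subscripts \(i,l\) label components, and \(j\) labels terms of
a sequence. The mean over the phases is
\[
    \langle h\rangle:=(2\pi)^{-n}\int_{[0,2\pi]^n}h(\theta)\,\dd\theta .
\]
We write \(\beta\in\mathcal{KL}\) if \(\beta(r,s)\), defined for
\(r,s\geq0\), is continuous, vanishes at \(r=0\), is strictly increasing in
\(r\), and decreases to zero as \(s\to\infty\).

\section{A Motivating Discussion}

For \(n=1\), the law uses the product
\(\frac2aJ(x+a\sin\theta)\sin\theta\) with a rapidly rotating phase
\(\theta\). When \(J(x)=x^2\), this product equals
\[
    2x+\Bigl(\frac{2x^2}{a}+\frac{3a}{2}\Bigr)\sin\theta
    -2x\cos2\theta-\frac a2\sin3\theta .
\]
The first term is the derivative of the smoothed objective \(x^2+a^2/4\). The
other three terms oscillate, and their integrals along any fixed continuous
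curve \(x(\cdot)\) tend to zero as the rotation speeds up. Every polynomial
behaves in this way.

Now take \(J(x)=|x|\). Polynomials cannot approximate its derivative
uniformly near the origin, but the law never uses that derivative. If
\(|J-P|\leq\eta\) on the sampled interval, the products formed with \(J\) and
with \(P\) differ by at most \(2\eta/a\), at every frequency. The polynomial
calculation therefore suffices for nonsmooth objectives as well.

\section{Preliminaries}

\subsection{Three Classical Theorems}

We use the following textbook results \cite{rudin,folland}.
\begin{itemize}
    \item \emph{Weierstrass.} A continuous real function on a compact subset
    of Euclidean space is a uniform limit of polynomials.
    \item \emph{Riemann--Lebesgue.} If \(c\) is continuous on \([0,r]\), then
    \(\int_0^rc(s)e^{\ii\lambda s}\,\dd s\to0\) as \(|\lambda|\to\infty\).
    \item \emph{Arzel\`a--Ascoli.} A uniformly bounded sequence of curves
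    \([0,T]\to\R^n\) with a common Lipschitz constant has a uniformly
    convergent subsequence.
\end{itemize}

\subsection{Solutions and Stability}

All our differential equations have continuous right-hand sides. Solutions
therefore exist and extend to maximal ones, and a bounded maximal solution is
defined for all future times \cite[Ch.~II]{hartman}. Uniqueness is not
needed.

\begin{definition}
An equilibrium \(x_a\) of \(\dd z/\dd s=g(z)\) is \emph{globally uniformly
asymptotically stable} (GUAS), with function \(\beta\in\mathcal{KL}\), if
every maximal solution starting at \(s=0\) exists for all \(s\geq0\) and
obeys
\begin{equation}
    \|z(s)-x_a\|\leq\beta\bigl(\|z(0)-x_a\|,s\bigr).
    \label{eq:guas}
\end{equation}
\end{definition}

Setting \(s=0\) shows that \(\beta(r,0)\geq r\). The practical counterpart of
this property (PGUAS) is written out in Theorem~\ref{thm:main}.

\section{Extremum Seeking Design for Continuous Objectives}

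\begin{assumption}[Objective Continuity]
\label{ass:J}
The function \(J:\R^n\to\R\) is continuous.
\end{assumption}

This includes the locally Lipschitz objectives of \cite{williams}. Fix an
amplitude \(a>0\) and relative frequencies
\(\hat\omega_1,\ldots,\hat\omega_n>0\).

\begin{assumption}[Rational Independence]
\label{ass:freq}
No nonzero \(\ell\in\Z^n\) satisfies \(\ell^\top\hat\omega=0\).
\end{assumption}

Clearing denominators shows that \(\Z^n\) may equivalently be replaced by
\(\mathbb{Q}^n\). For a gain \(k>0\) and a frequency scale \(\omega>0\), the
design of \cite{williams} is
\begin{equation}
    \dot{\hat x}=-kJ\bigl(\hat x+S(t)\bigr)M(t),
    \label{eq:es}
\end{equation}
with \(S(t)=a\sin(\omega\hat\omega t)\), \(M(t)=\mu(\omega\hat\omega t)\),
and
\[
    \mu_i(\theta):=\frac{2^n}{a}\sin\theta_i\prod_{l\neq i}\cos^2\theta_l .
\]
The smoothed objective is
\begin{equation}
    J_a(x):=\int_{[-1,1]^n}J(x+au)\kappa(u)\,\dd u,
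    \label{eq:Ja}
\end{equation}
where \(\kappa(u)=(2/\pi)^n\prod_l\sqrt{1-u_l^2}\) has unit mass.
Substituting \(u_l=\sin\theta_l\) on each of the two monotone branches of the
sine gives
\begin{equation}
    J_a(x)=2^n\Bigl\langle J(x+a\sin\theta)
    \prod_{l=1}^n\cos^2\theta_l\Bigr\rangle .
    \label{eq:Ja-phase}
\end{equation}

\section{Averaging Analysis}

Put \(\varepsilon:=k/\omega\) and
\[
    G(x,\theta):=J(x+a\sin\theta)\mu(\theta).
\]
In slow time, the curve \(x(s):=\hat x(t_0+s/k)\) satisfies
\begin{equation}
    \frac{\dd x}{\dd s}=-G(x,\psi+\Omega s),
    \qquad \Omega:=\frac{\hat\omega}{\varepsilon},
    \label{eq:slow}
\end{equation}
with \(\psi=\omega\hat\omega t_0\). We allow any \(\psi\in\R^n\), which
accounts for all initial times and all constant phase offsets. By
Assumption~\ref{ass:freq}, if \(\varepsilon_j\to0\), then
\(\Omega^j=\hat\omega/\varepsilon_j\) satisfies
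\begin{equation}
    |\ell^\top\Omega^j|\to\infty
    \quad\text{for each }\ell\in\Z^n\setminus\{0\}.
    \label{eq:nonres}
\end{equation}

\begin{proposition}
\label{prop:avg}
Let \(J\) be continuous.
\begin{enumerate}
    \item[(i)] \(J_a\) is \(C^1\), and
    \(\nabla J_a(x)=\langle G(x,\cdot)\rangle\).
    \item[(ii)] Let continuous curves \(y^j\) converge uniformly to \(z\) on
    \([0,r]\), let \(\Omega^j\) satisfy \eqref{eq:nonres}, and let
    \(\psi^j\in\R^n\) be arbitrary. Then
    \begin{equation}
        \int_0^rG\bigl(y^j(s),\psi^j+\Omega^js\bigr)\,\dd s
        \to\int_0^r\nabla J_a\bigl(z(s)\bigr)\,\dd s .
        \label{eq:limit}
    \end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: polynomial \(J\).} With \(J\) and \(\partial_iJ\) evaluated at
\(x+a\sin\theta\),
\[
    \frac{\partial}{\partial\theta_i}\bigl(J\cos\theta_i\bigr)
    =a\,\partial_iJ\cos^2\theta_i-J\sin\theta_i .
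\]
Multiply by \((2^n/a)\prod_{l\neq i}\cos^2\theta_l\) and take the mean. The
left side gives zero by periodicity in \(\theta_i\). By \eqref{eq:Ja-phase},
the right side gives \(\partial_iJ_a-\langle G_i\rangle\). This is (i).

Since \(G\) is a polynomial in \(x\), \(\sin\theta\), and \(\cos\theta\),
whose mean we have just found,
\[
    G(x,\theta)=\nabla J_a(x)
    +\sum_{\ell\neq0}c_\ell(x)e^{\ii\ell^\top\theta},
\]
where the sum is finite and the \(c_\ell\) are vectors of polynomials.
Replacing \(y^j\) by \(z\) on the left of \eqref{eq:limit} changes it by
\(o(1)\), by uniform convergence. The term with index \(\ell\neq0\) then
contributes
\[
    e^{\ii\ell^\top\psi^j}
    \int_0^rc_\ell\bigl(z(s)\bigr)e^{\ii(\ell^\top\Omega^j)s}\,\dd s,
\]
which tends to zero by \eqref{eq:nonres} and the Riemann--Lebesgue lemma.
This is (ii).

\emph{Step 2: continuous \(J\).} Given a closed ball \(B\) and \(\eta>0\),
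choose a polynomial \(P\) with \(|J-P|\leq\eta\) on \(B+[-a,a]^n\). For
\(x\in B\), replacing \(J\) by \(P\) changes \(J_a\) by at most \(\eta\), and
changes \(G\) and \(\langle G\rangle\) by at most \(C\eta\), where
\(C:=\max\|\mu\|\).

As \(\eta\to0\), we thus have \(P_a\to J_a\) and, by Step~1,
\(\nabla P_a\to\langle G\rangle\), both uniformly on \(B\). Uniform
convergence of \(C^1\) functions and their gradients gives (i) in the
interior of \(B\), hence everywhere.

For (ii), take \(B\) containing all the curves. Replacing \(J\) by \(P\)
changes each side of \eqref{eq:limit} by at most \(Cr\eta\), for every \(j\).
By Step~1, the distance between the two sides has upper limit at most
\(2Cr\eta\), and \(\eta\) is arbitrary.
\end{proof}

\section{Main Result}

\begin{assumption}[Stable Gradient Flow]
\label{ass:guas}
The system
\begin{equation}
    \frac{\dd z}{\dd s}=-\nabla J_a(z)
    \label{eq:flow}
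\end{equation}
has a GUAS equilibrium \(x_a\), with function \(\beta\in\mathcal{KL}\).
\end{assumption}

This is the stability hypothesis of \cite{williams}. Neither convexity nor
coercivity of \(J_a\) is imposed.

\begin{theorem}[Main Result]
\label{thm:main}
Under Assumptions~\ref{ass:J}--\ref{ass:guas}, the point \(x_a\) is PGUAS
for \eqref{eq:es}, with the same function \(\beta\). That is, for all
\(\Delta,\nu>0\) there is \(\varepsilon^*>0\) with the following property.
If \(0<k/\omega<\varepsilon^*\) and \(t_0\in\R\), then every maximal solution
with \(\|\hat x(t_0)-x_a\|\leq\Delta\) exists for all \(t\geq t_0\) and
satisfies
\begin{equation}
    \|\hat x(t)-x_a\|\leq
    \beta\bigl(\|\hat x(t_0)-x_a\|,k(t-t_0)\bigr)+\nu .
    \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Translate so that \(x_a=0\). Set \(R:=\beta(\Delta,0)+\nu\), and choose
\(T>0\) with \(\beta(R,T)\leq\nu/2\).

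A maximal solution obeying \eqref{eq:main} on its domain is bounded, and so
exists for all future times. If no \(\varepsilon^*\) works, there are
therefore \(\varepsilon_j\to0\) and solutions \(x^j\) of \eqref{eq:slow},
with \(\Omega^j=\hat\omega/\varepsilon_j\) and \(\|x^j(0)\|\leq\Delta\), that
violate the bound. The bound is strict at \(s=0\), so there is a first time
\(s_j>0\) at which
\begin{equation}
    \|x^j(s_j)\|=\beta\bigl(\|x^j(0)\|,s_j\bigr)+\nu .
    \label{eq:first}
\end{equation}
On \([0,s_j]\) we have \(\|x^j\|\leq R\).

Keep only the last \(T_j:=\min\{s_j,T\}\) units of time before \(s_j\):
\[
    y^j(s):=x^j(s_j-T_j+s),\qquad 0\leq s\leq T_j .
\]
This curve solves \eqref{eq:slow} with some phase \(\psi^j\), and
\begin{equation}
    \|y^j(T_j)\|\geq\beta\bigl(\|y^j(0)\|,T_j\bigr)+\nu/2 .
    \label{eq:window}
\end{equation}
Indeed, if \(s_j\leq T\), this follows at once from \eqref{eq:first}. If
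\(s_j>T\), the left side is at least \(\nu\), and the right side is at most
\(\beta(R,T)+\nu/2\leq\nu\).

Extend \(y^j\) to \([0,T]\) by holding it constant after \(T_j\). These
curves are bounded by \(R\), and their speeds are bounded by the maximum of
\(\|G\|\) over \(\|x\|\leq R\). By the Arzel\`a--Ascoli theorem, along a
subsequence \(y^j\to z\) uniformly and \(T_j\to T_*\). For \(0\leq r<T_*\)
and large \(j\),
\[
    y^j(r)=y^j(0)-\int_0^rG\bigl(y^j(s),\psi^j+\Omega^js\bigr)\,\dd s .
\]
Proposition~\ref{prop:avg} gives
\(z(r)=z(0)-\int_0^r\nabla J_a(z(s))\,\dd s\), so \(z\) solves
\eqref{eq:flow} on \([0,T_*]\). Hence
\[
    \|z(T_*)\|\leq\beta\bigl(\|z(0)\|,T_*\bigr)
\]
by \eqref{eq:guas}; when \(T_*=0\), this is \(\beta(r,0)\geq r\). Letting
\(j\to\infty\) in \eqref{eq:window} gives
\(\|z(T_*)\|\geq\beta(\|z(0)\|,T_*)+\nu/2\), a contradiction.
\end{proof}

For locally Lipschitz \(J\), Theorem~\ref{thm:main} is
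\cite[Theorem~4]{williams}. The frequencies entered the proof only through
\eqref{eq:nonres}, which has the following consequence.

\begin{corollary}[Finitely Many Resonances]
\label{cor:finite}
Under Assumptions~\ref{ass:J} and~\ref{ass:guas}, for all \(\Delta,\nu>0\)
there is an integer \(N\geq1\) such that the conclusion of
Theorem~\ref{thm:main} holds for all \(k,\omega,\hat\omega\) with
\begin{equation}
    |\ell^\top\hat\omega|\geq Nk/\omega
    \quad\text{for }\ell\in\Z^n,\ 0<\|\ell\|_\infty\leq N .
    \label{eq:finite}
\end{equation}
\end{corollary}

\begin{proof}
Otherwise, choose a counterexample for each \(N=j\). The corresponding
vectors \(\Omega^j\) satisfy \eqref{eq:nonres}, and the preceding proof gives
a contradiction.
\end{proof}

\begin{remark}
For small \(k/\omega\), condition \eqref{eq:finite} holds throughout a
neighborhood of any given rationally independent vector. Sufficiently
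accurate rounding of the frequencies thus preserves \eqref{eq:main}, as
anticipated in \cite[Remark~2]{williams}. Like the threshold in
\cite{williams}, our \(\varepsilon^*\) and \(N\) are not explicit.
\end{remark}

\section{Alternative Perturbation and Demodulation Signals}

The general designs of \cite{williams} are built from a Lipschitz,
\(2\pi\)-periodic waveform \(\phi:\R\to[-1,1]\) and a Lipschitz map
\(m:\mathcal U\to\R^n\), where \(\mathcal U:=[-1,1]^n\). With
\(\Phi(\theta):=(\phi(\theta_1),\ldots,\phi(\theta_n))\), the signals are
\begin{equation}
    S(t)=a\Phi(\omega\hat\omega t),\qquad
    M(t)=\frac1a\,m\bigl(\Phi(\omega\hat\omega t)\bigr).
    \label{eq:general}
\end{equation}
Assume that some integrable \(\rho\geq0\) satisfies
\begin{equation}
    \langle h\circ\Phi\rangle=\int_{\mathcal U}h(u)\rho(u)\,\dd u
    \label{eq:density}
\end{equation}
for all Lipschitz \(h\). Let \(\kappa\geq0\) now be any continuous kernel of
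unit mass on \(\mathcal U\) that vanishes on the boundary and is absolutely
continuous in each coordinate, with integrable partial derivatives. The
design is \emph{matched} to \(\kappa\) if
\begin{equation}
    m\rho=-\nabla\kappa\quad\text{almost everywhere.}
    \label{eq:match}
\end{equation}
Write \(J_{a,\kappa}\) for the integral \eqref{eq:Ja} with this kernel.

\begin{theorem}[General Matched Designs]
\label{thm:general}
Let Assumptions~\ref{ass:J} and~\ref{ass:freq} hold, and let
\eqref{eq:general} be matched to \(\kappa\). Then \(J_{a,\kappa}\) is
\(C^1\), and the following hold.
\begin{enumerate}
    \item As \(L\to\infty\), uniformly in \(t_0\) and in \(x\) on compact
    sets,
    \[
        \frac1L\int_{t_0}^{t_0+L}J\bigl(x+S(t)\bigr)M(t)\,\dd t
        \to\nabla J_{a,\kappa}(x).
    \]
    For locally Lipschitz \(J\), the limit also equals
    \(\int_{\mathcal U}\nabla J(x+au)\kappa(u)\,\dd u\).
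    \item If \(\dd z/\dd s=-\nabla J_{a,\kappa}(z)\) has a GUAS equilibrium,
    then Theorem~\ref{thm:main} and Corollary~\ref{cor:finite} hold with that
    equilibrium and the signals \eqref{eq:general}.
\end{enumerate}
\end{theorem}

The two changes needed in Proposition~\ref{prop:avg} are given in the
Appendix.

\section{Example}

Take the triangle-wave design of \cite{williams}, in which
\(\phi(\theta)=(2/\pi)\arcsin(\sin\theta)\), \(\rho=2^{-n}\),
\[
    \kappa(u)=\Bigl(\frac\pi4\Bigr)^n\prod_{l=1}^n\cos\frac{\pi u_l}{2},
    \qquad m=-2^n\nabla\kappa .
\]
Let \(a=3/4\) and
\[
    J(x)=\|x\|^2+10\sum_{i=1}^n\sum_{p=0}^\infty
    2^{-p}\bigl(1-\cos(2\pi3^px_i)\bigr).
\]
Keeping only \(p=0\) gives the Rastrigin function studied in \cite{williams}.
The full sum is continuous and has its unique global minimum at the origin.
It is nowhere differentiable, because \(\sum_pb^p\cos(c^p\pi v)\) has no
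finite derivative at any \(v\) when \(0<b<1\) and \(bc\geq1\) \cite{hardy}.
In particular, \(J\) is not Lipschitz on any open set.

For every odd integer \(q\geq3\),
\[
    \int_{-1}^1e^{\ii q\pi v/2}\cos\frac{\pi v}{2}\,\dd v=0,
\]
since \((q\pm1)/2\) are nonzero integers. Taking \(q=3^{p+1}\) shows that
smoothing removes every cosine in the series, so
\(J_{a,\kappa}(x)=\|x\|^2+\text{const}\). Theorem~\ref{thm:general}
therefore gives
\[
    \|\hat x(t)\|\leq e^{-2k(t-t_0)}\|\hat x(t_0)\|+\nu
\]
for every solution with \(\|\hat x(t_0)\|\leq\Delta\), once \(k/\omega\) is
small enough.

\section{Conclusion}

Practical stability of matched multivariable ES follows from a calculation
for polynomial objectives and one compactness argument. Continuity of the
objective is enough, and for a prescribed initial set and accuracy only
finitely many resonances matter. Explicit values of \(\varepsilon^*\) and
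\(N\) would require quantitative information about \(J\), which this proof
does not use.

\appendix[Proof of Theorem~\ref{thm:general}]

Now \(G(x,\theta):=a^{-1}J(x+a\Phi(\theta))\,m(\Phi(\theta))\). We first
check Proposition~\ref{prop:avg} with \(J_{a,\kappa}\) in place of \(J_a\).

For polynomial \(J\), equations \eqref{eq:density} and \eqref{eq:match} and
integration by parts in \(u_i\) give
\begin{align*}
    \langle G_i(x,\cdot)\rangle
    &=-\frac1a\int_{\mathcal U}J(x+au)\,\partial_i\kappa(u)\,\dd u\\
    &=\int_{\mathcal U}\partial_iJ(x+au)\,\kappa(u)\,\dd u
    =\partial_iJ_{a,\kappa}(x).
\end{align*}
Step~2, with \(C=\max\|m\|/a\), extends (i) to continuous \(J\).

For (ii), approximate \(G\) itself. Let \(B\) be a closed ball containing
the curves. By the Weierstrass theorem in the variables
\((x,\cos\theta,\sin\theta)\), there is a finite sum
\(H=\sum_\ell c_\ell(x)e^{\ii\ell^\top\theta}\), with polynomial
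coefficients, such that \(\|G-H\|\leq\eta\) for \(x\in B\). Step~1 proves
\eqref{eq:limit} with \(H\) and \(\langle H\rangle=c_0\) in place of \(G\)
and \(\nabla J_{a,\kappa}=\langle G\rangle\). This replacement changes each
side by at most \(r\eta\), so (ii) follows.

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:finite} use only
Proposition~\ref{prop:avg} and the continuity and periodicity of \(G\). This
proves statement~2.

For statement~1, take any sequences \(L_j\to\infty\), \(t_j\in\R\), and
\(x^j\to x\). With \(t=t_j+L_js\), the corresponding time average is
\[
    \int_0^1G\bigl(x^j,\omega\hat\omega t_j+L_j\omega\hat\omega s\bigr)
    \,\dd s .
\]
By (ii) for constant curves, it tends to \(\nabla J_{a,\kappa}(x)\), as does
\(\nabla J_{a,\kappa}(x^j)\). Every sequence in a compact set has a
convergent subsequence, so the convergence is uniform as claimed.

Finally, if \(J\) is locally Lipschitz, its difference quotients in each
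coordinate are locally bounded and converge almost everywhere, by
Rademacher's theorem. Dominated convergence in \eqref{eq:Ja} then gives the
formula involving \(\nabla J\). That formula is not used in any stability
proof. \qed

\begin{thebibliography}{99}

\bibitem{williams}
A.~Williams, ``Multivariable extremum seeking for locally Lipschitz
objectives,'' arXiv:2609.04401, 2026.

\bibitem{sanders}
J.~A. Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods in
Nonlinear Dynamical Systems}, 2nd~ed. Springer, 2007.

\bibitem{moreau}
L.~Moreau and D.~Aeyels, ``Practical stability and stabilization,''
\emph{IEEE Trans. Autom. Control}, vol.~45, no.~8, pp. 1554--1558, 2000.

\bibitem{krstic2000}
M.~Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for
general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, no.~4,
pp. 595--601, 2000.

\bibitem{tan2006}
Y.~Tan, D.~Ne\v{s}i\'c, and I.~Mareels, ``On non-local stability properties
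of extremum seeking control,'' \emph{Automatica}, vol.~42, no.~6,
pp. 889--903, 2006.

\bibitem{flaxman}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization
in the bandit setting: gradient descent without a gradient,''
arXiv:cs/0408007, 2004.

\bibitem{suttner}
R.~Suttner and M.~Krsti\'c, ``Overcoming local extrema in torque-actuated
source seeking using the divergence theorem and delay,'' \emph{Automatica},
vol. 167, 111799, 2024.

\bibitem{teel}
A.~R. Teel, J.~Peuteman, and D.~Aeyels, ``Semi-global practical asymptotic
stability and averaging,'' \emph{Systems \& Control Letters}, vol.~37, no.~5,
pp. 329--334, 1999.

\bibitem{weyl}
H.~Weyl, ``\"Uber die Gleichverteilung von Zahlen mod. Eins,''
\emph{Math. Ann.}, vol.~77, pp. 313--352, 1916.

\bibitem{krasnoselskii}
M.~A. Krasnosel'skii and S.~G. Krein, ``On the principle of averaging in
nonlinear mechanics,'' \emph{Uspekhi Mat. Nauk}, vol.~10, no.~3,
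pp. 147--152, 1955.

\bibitem{lakrib}
M.~Lakrib and T.~Sari, ``Averaging theorems for ordinary differential
equations and retarded functional differential equations,''
arXiv:math/0611632, 2006.

\bibitem{scheinker}
A.~Scheinker and D.~Scheinker, ``Bounded extremum seeking with discontinuous
dithers,'' \emph{Automatica}, vol.~69, pp. 250--257, 2016.

\bibitem{goebel}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems:
Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{jian}
W.~Jian, S.~B. Kuksin, and Y.~Wu, ``Krylov--Bogolyubov averaging,''
\emph{Russian Math. Surveys}, vol.~75, no.~3, pp. 427--444, 2020.

\bibitem{rudin}
W.~Rudin, \emph{Principles of Mathematical Analysis}, 3rd~ed. McGraw-Hill,
1976.

\bibitem{folland}
G.~B. Folland, \emph{Real Analysis}, 2nd~ed. Wiley, 1999.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. SIAM, 2002.

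\bibitem{hardy}
G.~H. Hardy, ``Weierstrass's non-differentiable function,''
\emph{Trans. Amer. Math. Soc.}, vol.~17, no.~3, pp. 301--325, 1916.

\end{thebibliography}

\end{document}
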